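\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,graphicx,makecell,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Radv}{R_{\mathrm{adv}}}
\newcommand{\Rfix}{R_{\mathrm{fix}}}
\newcommand{\Select}{\textnormal{\textsc{Select}}}

\title{Minimax Memory-Regret Trade-offs for Streaming Bandits\\ in Adversarial and Fixed Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic bandits with $K$ arms and horizon $T$, where the learner makes $B$ passes over a stream of arms and stores at most $M$ of them. Let $\alpha_B=2^B/(2^{B+1}-1)$. When an adversary reorders the stream between passes, we show that the minimax regret is
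\[
\Theta\Big(\sqrt{KT}+\big((K-M)^3/K^2\big)^{1-\alpha_B}\,T^{\alpha_B}\Big),
\]
with universal constants, for all $2\le M<K\le T$ and $B\ge1$. This removes the logarithmic gaps and the parameter restrictions in the bounds of He, Ye and Zhang. It also gives the correct form of a lower bound stated by Li, Zhang, Wang and Li. When every pass has the same order, we show that memory changes the exponent of $T$. The exponent is exactly $\alpha_Q$, where $Q=\lfloor (BK-M)/(K-M)\rfloor$. Thus $M=K/B$ is the precise threshold at which the rate $T^{\alpha_B}$ can be beaten by a polynomial factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In the stochastic multi-armed bandit problem, a learner pulls one of $K$ arms in each of $T$ rounds and receives a random reward. Its regret is the expected reward lost by not always pulling the best arm. If all arms are available at all times, the minimax regret is $\Theta(\sqrt{KT})$ \cite{ACFS02,AB09}.

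When $K$ is large, keeping every arm available may be too costly. In the streaming model, the arms go by in $B$ passes, the learner stores at most $M<K$ of them, and only stored arms can be pulled. A learner that advances slowly pays for a good arm it has not reached. One that advances quickly may throw a good arm away.

The cost of this restriction is governed by $\alpha_B=2^B/(2^{B+1}-1)$. Agarwal, Khanna and Patil \cite{AKP22} proved a lower bound of $\Omega(4^{-B}T^{\alpha_B})$ for $M=o(K/B^2)$. The main theorem of Li, Zhang, Wang and Li \cite{LZWL23}, which is our starting point, states a lower bound of $\Omega((TB)^{\alpha_B}K^{1-\alpha_B})$ for $M=o(K/B)$ and $B\le\log\log T$. The best bounds we know of are due to He, Ye and Zhang \cite{HYZ25}. For orders that may change between passes, they identified the rate
\[
\Phi:=\Big(\frac{(K-M)^3}{K^2}\Big)^{1-\alpha_B}T^{\alpha_B}
\]
up to logarithmic factors on both sides. Two questions remain. What is the minimax regret up to constants, including its dependence on $B$? And what happens beyond $M=o(K/B)$ when the stream is a file, read in the same order each time?

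\begin{table}[t]
\centering
\caption{Summary of results, with constants omitted from earlier bounds. Here $\mathrm{ilog}^{(m)}$ is the $m$-fold iterated logarithm, truncated below at $1$. The bounds of \cite{HYZ25} are quoted from the arXiv version. They assume $T\gtrsim K^2$ and an upper limit on $B$; the lower bound needs $B\le\log\log T-\log(14\log 8(K-M))$ and sufficiently large $T$.}
\label{tab:results}
\vspace{0.08in}
\renewcommand{\arraystretch}{1.5}
\resizebox{\linewidth}{!}{
\begin{tabular}{|c|c|c|c|}
\hline
 & \textbf{Previous LB} & \textbf{Previous UB} & \textbf{This paper}\\
\hline
\makecell{Adversarial order,\\ $2\le M<K$} & $\Phi/(\log KB)^{1-\alpha_B}$ \cite{HYZ25} & $\Phi\,(\mathrm{ilog}^{(M-1)}K)^{1-\alpha_B}$ \cite{HYZ25} & $\Theta(\sqrt{KT}+\Phi)$\\
\hline
\makecell{Fixed order,\\ $2\le M\le K/(2B)$} & \makecell{$4^{-B}T^{\alpha_B}$ if\\ $M=o(K/B^2)$ \cite{AKP22}} & as above & $\Theta(K^{1-\alpha_B}T^{\alpha_B})$\\
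\hline
\makecell{Fixed order,\\ $M\ge K/B$, $T\to\infty$} & $T^{1/2}$ \cite{ACFS02} & $T^{\alpha_B}$ \cite{HYZ25} & \makecell{$T^{\alpha_Q+o(1)}$,\\ $Q=\lfloor\frac{BK-M}{K-M}\rfloor>B$}\\
\hline
\end{tabular}}
\end{table}

\paragraph{Our Contributions.}
Table \ref{tab:results} summarizes the results. For adversarial order, we prove that the minimax regret is $\Theta(\sqrt{KT}+\Phi)$ for all $2\le M<K\le T$ and all $B$ (Theorems \ref{the:worst} and \ref{the:upper}). In particular, two stored arms suffice for expected regret $O(K^{1-\alpha_B}T^{\alpha_B})$. For $B=1$, whether constant memory achieves this was asked by Wang \cite{Wang23}. With $\lceil\log_2\log_2(4T/K)\rceil$ passes, two stored arms achieve $O(\sqrt{KT})$.

It follows that the factor $B^{\alpha_B}$ in the theorem of \cite{LZWL23} cannot hold uniformly in $B$, and neither can the $\sqrt{\log\log T}$ separation derived from it. That factor is already absent from the upper bound of \cite{HYZ25}. We use no result of \cite{LZWL23}.

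For fixed order, we determine the exponent of $T$ for every $K$, $M$ and $B$ (Theorems \ref{the:fixed} and \ref{the:upperfixed}). The learner effectively has $Q=\lfloor(BK-M)/(K-M)\rfloor$ passes. With two passes, for example, the exponent is $4/7$ for $M<K/2$, then $8/15$ for $K/2\le M<2K/3$, then $16/31$ for $2K/3\le M<3K/4$, and so on. Under adversarial order it stays at $4/7$ even for $M=K-1$. The condition $M=o(K/B)$ of \cite{LZWL23} is thereby replaced by an exact threshold: the exponent is $\alpha_B$ if and only if $M<K/B$.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, $u^+=\max(u,0)$, and $d=K-M$. For an integer $n\ge1$, let $\alpha_n=2^n/(2^{n+1}-1)$, so that $1/\alpha_n=2-2^{-n}$. Constants in $O$, $\Omega$ and $\Theta$ are universal unless a subscript says otherwise.

\section{Problem Setup}
\label{sec:problem}
Throughout, $2\le M<K\le T$ and $B\ge1$ are integers known to the learner. Arm $x\in[K]$ has an unknown reward distribution on $[0,1]$ with mean $\mu_x$. Let $x^*$ be a best arm, $\mu^*$ its mean, and $\Delta_x=\mu^*-\mu_x$. In round $t$ the learner pulls an arm $a_t$ and sees an independent sample $X_t$ from it. The regret is $\E\sum_{t=1}^T\Delta_{a_t}$. The learner may be randomized.

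The stream has $BK$ positions, and each pass is a permutation of $[K]$. Between pulls, the learner may discard stored arms and read any number of further positions. On reading a position, it sees the label of the arm and either stores the arm in a free slot or skips it. There are $M$ slots, whose contents persist between passes. Only stored arms can be pulled, so an arm under test occupies a slot.

We consider two kinds of stream.
\begin{itemize}
\item \emph{Adversarial order.} The first permutation is chosen before the game. Each later one is chosen when the preceding pass ends, and may depend on the interaction so far, including which arms were stored.
\item \emph{Fixed order.} One arbitrary permutation is used in every pass.
\end{itemize}
The minimax regrets are denoted by $\Radv$ and $\Rfix$. Clearly $\Rfix\le\Radv$.

Our lower bounds hold even if the learner remembers the entire history. Our algorithms keep $O(1)$ numbers per stored arm and $O(1)$ further numbers, and never keep the label of a discarded arm.

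\section{Worst-Case Lower Bound}
\label{sec:worst}
This section states the lower bound for adversarial order and the two lemmas behind it. The same lemmas give the fixed-order bound in Section \ref{sec:fixed}.

\begin{theorem}
\label{the:worst}
For all $2\le M<K\le T$ and $B\ge1$,
\[
\Radv=\Omega\Big(\sqrt{KT}+\Big(\frac{(K-M)^3}{K^2}\Big)^{1-\alpha_B}T^{\alpha_B}\Big).
\]
\end{theorem}

We first describe the idea. Run the learner on fair coins. Suppose that after $s$ pulls, a set of $g$ arms is out of reach until some later position of the stream. One of them could have an unnoticed bias of order $\sqrt{g/s}$, so a learner with small regret must reach that position soon. This bounds the time of each checkpoint in terms of the previous one. After the last checkpoint some arms are out of reach forever, and we get an upper bound on $T$ in terms of the regret.

Two points keep the constants universal. First, the learner may discard exactly those arms whose likelihood ratios are unusually small. We control all the ratios together by a second moment, which avoids a union bound over arms. Second, a loss at the $i$-th checkpoint from the end enters the final bound with exponent $2^{-i}$. We can therefore afford losses exponential in $i$, and nothing accumulates with $B$.

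\subsection{Lower Bound for Blocked Arms}
Fix a learner and a rule for ordering the stream that does not depend on the means. Under $\PP_0$, all arms are Bernoulli$(1/2)$. Under $\PP_{x,\epsilon}$, where $0<\epsilon\le1$, arm $x$ is instead Bernoulli$((1+\epsilon)/2)$. Let $R$ be the supremum of the regret over the instances $\PP_{x,\epsilon}$.

Let $\F_t$ be generated by $X_1,\dots,X_t$ and the random seeds of the learner and the ordering rule. It determines everything up to and including the choice of $a_{t+1}$. For a stopping time $\sigma\le T$, the density of $\PP_{x,\epsilon}$ with respect to $\PP_0$ on $\F_\sigma$ is
\[
L_{x,\epsilon}(\sigma)=\prod_{t\le\sigma:\ a_t=x}\big(1+\epsilon(2X_t-1)\big).
\]
The first lemma says that no rule for picking arms can favor small likelihood ratios by much.

\begin{lemma}
\label{lem:measure}
Let $\sigma\le\min(s,T)$ be a stopping time. Let $W_1,\dots,W_K\in[0,1]$ be any random variables such that $w:=\sum_x\E_0W_x$ lies in $(0,s]$. Then, for $\epsilon=\frac12\sqrt{w/s}$,
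\[
\sum_{x}\E_0\big[W_xL_{x,\epsilon}(\sigma)\big]\ge w/4 .
\]
\end{lemma}

The proof is in Appendix \ref{app:measure}. The memory constraint enters only through the next definition.

\begin{definition}[Blocking schedule]
\label{def:block}
Let $Q\ge1$ be an integer and $0<r\le K$. Put $\pi_j=2^{j-Q-2}$ for $0\le j\le Q$. A \emph{$(Q,r)$-blocking schedule} consists of stopping times $\tau_1\le\dots\le\tau_{Q+1}=T$ and $\F_{\tau_j}$-measurable sets $D_j\subseteq[K]$, $j\in[Q]$, with the following properties.
\begin{enumerate}
\item In every execution, arm $K$ is not pulled in rounds $1,\dots,\tau_1$, and no arm of $D_j$ is pulled in rounds $\tau_j+1,\dots,\tau_{j+1}$.
\item With $\PP_0$-probability at least $1/2$, we have $|D_j|\ge r\pi_j$ for all $j\in[Q]$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:block}
If a $(Q,r)$-blocking schedule exists, then $R=\Omega\big(\sqrt{KT}+(r^3/K^2)^{1-\alpha_Q}T^{\alpha_Q}\big)$.
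\end{lemma}

The proof is in Appendix \ref{app:block}.

\subsection{The Hard Stream for the Worst-Case Lower Bound}
\label{sec:hard}
We may assume that after round $T$ the learner skips through the rest of the stream. Let $\tau(s)$ be the number of pulls made before position $s$ is read, with $\tau(s)=T$ for $s>BK$. This is a stopping time. An arm is \emph{missing at $s$} if it is not in memory just after the decision to store or skip position $s$. The set of such arms is $\F_{\tau(s)}$-measurable and has at least $d$ elements.

\begin{proof}[Proof of Theorem \ref{the:worst}]
Let $h=\lceil d/2\rceil$ and $s_j=jK-h+1$, the first of the last $h$ positions of pass $j$. Put $\tau_j=\tau(s_j)$, so that $\tau_{B+1}=T$. The first pass has order $1,\dots,K$, so arm $K$ is not pulled in the first $\tau_1$ rounds.

At most $h-1$ of the arms missing at $s_j$ appear later in pass $j$. At least $d-h+1\ge h$ do not. Let $D_j$ consist of the $h$ smallest labels among these. If $j<B$, the adversary puts $D_j$ in the last $h$ positions of pass $j+1$. No arm of $D_j$ can then be stored before position $s_{j+1}$, and the arms of $D_B$ never return. Since $h\ge d\pi_j$, this is a $(B,d)$-blocking schedule, and Lemma \ref{lem:block} applies.
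\end{proof}

This adversary watches the memory. When $M$ is bounded away from $K$, that power is essentially unnecessary, as we prove in Appendix \ref{app:oblivious}.

\begin{proposition}
\label{prop:oblivious}
Suppose that all $B$ permutations must be chosen before the game. The minimax regret is still $\Omega(K^{1-\alpha_B}T^{\alpha_B})$ if $M\le K/4$. For $0<\delta<1$, it is $\Omega(\delta^3K^{1-\alpha_B}T^{\alpha_B})$ if $M\le(1-\delta)K$ and $K\ge32\delta^{-2}\ln(2B)$.
\end{proposition}

\section{Fixed-Order Lower Bound}
\label{sec:fixed}
For $1\le m<K$, define the \emph{effective number of passes}
\[
Q(m)=\Big\lfloor\frac{BK-m}{K-m}\Big\rfloor=1+\Big\lfloor\frac{(B-1)K}{K-m}\Big\rfloor .
\]
We have $Q(m)\ge B$, with equality if and only if $m<K/B$.

\begin{theorem}
\label{the:fixed}
Let $Q=Q(M)$ and $r=Q(K-M)-(B-1)K$, so that $1\le r\le K-M$. Then
\[
\Rfix=\Omega\big(\sqrt{KT}+(r^3/K^2)^{1-\alpha_Q}T^{\alpha_Q}\big).
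\]
If $M<K/B$, then $Q=B$ and $r=K-BM$.
\end{theorem}

At any moment at least $d$ arms are missing, and it takes at least $d$ further positions to see them all. Checkpoints can therefore be placed about $d$ positions apart, starting at the end of the first pass. The stream has room for $Q$ of them, and the next would overshoot its end by $r$. This slack lets us block many arms at each checkpoint. Appendix \ref{app:fixed} has the proof.

\section{Upper Bound}
\label{sec:upper}
We now state the upper bounds. The algorithms and their analysis are in Appendix \ref{app:ub}.

\begin{theorem}
\label{the:upper}
For all $2\le M<K\le T$ and $B\ge1$,
\[
\Radv=O\Big(\sqrt{KT}+\Big(\frac{(K-M)^3}{K^2}\Big)^{1-\alpha_B}T^{\alpha_B}\Big).
\]
\end{theorem}

\begin{theorem}
\label{the:upperfixed}
Let $Q'=Q(M-1)$ and $Q=Q(M)$. Then
\[
\textnormal{(a)}\quad \Rfix=O\big(K^{1-\alpha_{Q'}}T^{\alpha_{Q'}}\big),
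\qquad
\textnormal{(b)}\quad \Rfix=O\big((K\log T)^{1-\alpha_Q}T^{\alpha_Q}\big).
\]
\end{theorem}

The main tool is a routine that scans $k$ arms with two slots and returns an arm within $O(\epsilon)$ of the best of them in expectation. If the first arm has gap $\Delta$, the scan costs regret $O(k\Delta/\epsilon^2+k/\epsilon)$. Neither guarantee contains a logarithm.

In fixed order we also use a sliding window. If the learner holds the last $m$ arms it has read, then the next $K-m$ positions contain exactly the other arms. Every scan after the first thus uses only $K-m$ positions.

Combining Theorems \ref{the:fixed} and \ref{the:upperfixed} gives the following.

\begin{corollary}
\label{cor:fixed}
\begin{enumerate}
\item For all $K,M,B$, we have $\lim_{T\to\infty}\log\Rfix/\log T=\alpha_{Q(M)}$.
\item If $0<\delta<1$ and $M\le(1-\delta)K/B$, then $\Rfix=\Theta_\delta(K^{1-\alpha_B}T^{\alpha_B})$.
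\item Fix $B\ge2$ and $\rho\in(0,1)$ such that $(B-1)/(1-\rho)$ is not an integer, and let $Q=\lceil(B-1)/(1-\rho)\rceil$. For all large $K$, $M=\lfloor\rho K\rfloor$ and all $T\ge K$, we have $\Rfix=\Theta_{B,\rho}(K^{1-\alpha_Q}T^{\alpha_Q})$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim follows from $r\ge1$ and part (b). In the other two cases $Q(M-1)=Q(M)$, and $r/K$ is bounded below by a positive constant depending on $\delta$, or on $B$ and $\rho$. So part (a) matches Theorem \ref{the:fixed}.
\end{proof}

\section{Related work}
\label{sec:related}
\paragraph{Streaming Bandits.}
Early algorithms with bounded arm memory used logarithmically many passes \cite{LSPY18,CK20}. For one pass, the exponent $2/3$ was established in \cite{MPK21}. Wang \cite{Wang23} obtained $\Theta(K^{1/3}T^{2/3})$ for memory between order $\log^*K$ and $K/20$. Gap-dependent single-pass bounds appear in \cite{YZZ25}.

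The closest work is \cite{HYZ25}. The expression $\Phi$ is theirs. So are three ideas that we use: proving the multi-pass lower bound by a direct likelihood argument, measuring progress by the expected gap of the best retained arm, and risking only a small random set of arms when $M$ is close to $K$. Lemmas \ref{lem:measure}, \ref{lem:block} and \ref{lem:select} are what remove the logarithms. The visit rule in Theorem \ref{the:upperfixed}(b), which carries a lower confidence bound on $\mu^*$ from scan to scan, follows \cite{AKP22}.

\paragraph{Pure Exploration Setting.}
Assadi and Wang \cite{AW20} introduced streaming best-arm identification, with algorithms in which a stored champion faces a sequence of challengers. Jin, Huang, Tang and Xiao \cite{JHTX21} find an $\epsilon$-optimal arm with probability $1-\delta$ using constant memory and $O(k\epsilon^{-2}\log(1/\delta))$ expected pulls. Our selection routine builds on theirs. We borrow the sample size that grows with the champion's reign, the occasional random relaxation of the test, and the grouping of arms by their means in the analysis. We add a stopping rule based on cumulative debt, and bounds on the regret and the expected gap. The sample complexity of retaining a good arm, which is related to Lemma \ref{lem:measure}, is studied in \cite{CHZ}.

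\paragraph{Limited Adaptivity.}
The exponents $\alpha_n$ also arise in batched bandits \cite{PRCS16,GHRZ19}. Splitting executions according to the first late checkpoint is a device from \cite{GHRZ19}. Simchi-Levi and Xu \cite{SX19} found a staircase of exponents for bandits with a budget of switches. They save a switch by starting each epoch with the last arm of the previous one, which is analogous to our window with $m=1$. Joint limits on batches and on bits of memory are considered in \cite{HLZH26}.

\section{Discussion and Conclusion}
We have determined the minimax regret of streaming bandits in adversarial order up to universal constants. In fixed order we have determined the exponent of $T$ for all parameters, and the full rate in the ranges of Corollary \ref{cor:fixed}. The two models differ polynomially in $T$ exactly when $M\ge K/B$.

Some gaps remain in fixed order. We do not know the dependence on $K$ when $r=o(K)$, or whether the logarithm in Theorem \ref{the:upperfixed}(b) is needed when $Q(M)>Q(M-1)$. For orders that vary but are chosen in advance, we have matched the upper bound in the ranges of Proposition \ref{prop:oblivious}, but not when $M$ is close to $K$.

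\appendix

\section{Proof of Worst-Case Lower Bound}

\subsection{Proof of Lemma \ref{lem:measure}}
\label{app:measure}
Let $N_x(t)$ be the number of pulls of $x$ in the first $t$ rounds, and let $S_x(t)=\sum_{u\le t:\,a_u=x}(2X_u-1)$. Under $\PP_0$, the process $S_x(t)^2-N_x(t)$ is a martingale. By optional stopping,
\[
\sum_x\E_0S_x(\sigma)^2=\sum_x\E_0N_x(\sigma)=\E_0\sigma\le s .
\]
We have $\epsilon\le1/2$, and $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$. Hence
\[
L_{x,\epsilon}(\sigma)\ge1+\ln L_{x,\epsilon}(\sigma)\ge1-\epsilon|S_x(\sigma)|-\epsilon^2N_x(\sigma).
\]
Since $W_x^2\le W_x$, the Cauchy--Schwarz inequality gives $\sum_x\E_0[W_x|S_x(\sigma)|]\le\sqrt{ws}$. Therefore
\[
\sum_x\E_0[W_xL_{x,\epsilon}(\sigma)]\ge w-\epsilon\sqrt{ws}-\epsilon^2s=w/4 ,
\]
as claimed. \qed

\subsection{Proof of Lemma \ref{lem:block}}
\label{app:block}
\paragraph{The classical term.}
Apply Lemma \ref{lem:measure} with $\sigma=s=T$ and $W_x=1-N_x(T)/T$, so that $w=K-1$. The regret under $\PP_{x,\epsilon}$ equals $(\epsilon T/2)\,\E_0[W_xL_{x,\epsilon}(T)]$. Averaging over $x$ gives
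\[
R\ge\frac{\epsilon T}{2}\cdot\frac{K-1}{4K}\ge\frac{\sqrt{KT}}{46}.
\]
Put $\bar R=R+\sqrt{KT}\le47R$ and $\kappa=r^3/K^2$. Then $\kappa\le K\le\bar R$. It remains to prove $\bar R=\Omega(\kappa^{1-\alpha_Q}T^{\alpha_Q})$.

\paragraph{Deadlines.}
Define
\[
t_0=\kappa,\qquad t_{j+1}=17\,\pi_j^{-3}\,\bar R\sqrt{t_j/\kappa}\quad(0\le j\le Q).
\]
By induction, $t_j\ge\bar R\ge K$ for $j\ge1$. Consider the events
\[
A_0=\{\tau_1>t_1\},\qquad A_j=\{\tau_j\le t_j,\ \tau_{j+1}>t_{j+1},\ |D_j|\ge r\pi_j\}\quad(j\in[Q]).
\]
We claim that $\PP_0(A_j)\le\pi_j$ for all $j$.

Arm $K$ is not pulled in the first $\tau_1$ rounds. So $\tau_1$ has the same law under $\PP_0$ and $\PP_{K,1}$, and under the latter each of these rounds costs $1/2$. Thus $\E_0\tau_1\le2R$, and $\PP_0(A_0)\le2R/t_1\le\pi_0$.

Now let $j\in[Q]$, and assume $\PP_0(A_j)>0$. On $A_j$ we have $\tau_j\le\min(T,t_j)\le\sqrt{Tt_j}\le\bar R\sqrt{t_j/\kappa}$, because $\bar R\ge\sqrt{\kappa T}$. Hence, on $A_j$,
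\[
\tau_{j+1}-\tau_j\ge\lambda:=16\,\pi_j^{-3}\,\bar R\sqrt{t_j/\kappa}.
\]
Let $W_x$ be the indicator of $A_j\cap\{x\in D_j\}$, and let $\sigma=\min(\tau_j,\lfloor t_j\rfloor)$. Then $w=\sum_x\E_0W_x$ satisfies $r\pi_j\PP_0(A_j)\le w\le K\le t_j$. Set $\epsilon=\frac12\sqrt{w/t_j}$.

The variable $W_x$ is $\F_{\tau_{j+1}}$-measurable. When $W_x=1$, we have $\sigma=\tau_j$, and $x$ is not pulled in rounds $\sigma+1,\dots,\tau_{j+1}$. Therefore
\[
\PP_{x,\epsilon}(W_x=1)=\E_0[W_xL_{x,\epsilon}(\tau_{j+1})]=\E_0[W_xL_{x,\epsilon}(\sigma)].
\]
Under $\PP_{x,\epsilon}$, the event $W_x=1$ entails regret at least $\epsilon\lambda/2$. Average over $x$, apply Lemma \ref{lem:measure} with $s=t_j$, and use $K\sqrt\kappa=r^{3/2}$. This gives
\[
\bar R\ge R\ge\frac{\epsilon\lambda}{2}\cdot\frac{w}{4K}=\bar R\,\pi_j^{-3}\Big(\frac wr\Big)^{3/2}\ge\bar R\,\Big(\frac{\PP_0(A_j)}{\pi_j}\Big)^{3/2},
\]
which proves the claim.

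\paragraph{Solving the recursion.}
We have $\sum_{j=0}^Q\pi_j<1/2$. So with positive $\PP_0$-probability, all the size conditions in Definition \ref{def:block} hold and no $A_j$ occurs. In such an execution, induction gives $\tau_j\le t_j$ for all $j\le Q+1$. Hence $T\le t_{Q+1}$, and
\[
\frac T\kappa\le\frac{t_{Q+1}}\kappa=\prod_{i=0}^Q\Big(17\cdot8^{i+2}\,\frac{\bar R}\kappa\Big)^{2^{-i}}\le17^2\,8^6\Big(\frac{\bar R}\kappa\Big)^{2-2^{-Q}} .
\]
Raising both sides to the power $\alpha_Q$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:oblivious}}
\label{app:oblivious}
In both cases the first pass has order $1,\dots,K$. We use $s_j=jK-h+1$ and $\tau_j=\tau(s_j)$ for a suitable $h$, and then apply Lemma \ref{lem:block}.

Suppose that $M\le K/4$, so that $K\ge8$. Let $h=\lfloor K/2\rfloor$, and let each pass reverse the preceding one. The first $h$ arms of pass $j$ appear before $s_j$ and do not appear again before $s_{j+1}$. Let $D_j$ consist of those that are missing at $s_j$. Then $|D_j|\ge h-M\ge K/8$, which gives a $(B,K/2)$-blocking schedule.

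In the second case, let $h=\lceil d/2\rceil$, and let the later passes have independent uniformly random orders. As in Section \ref{sec:hard}, take the $h$ smallest labels that are missing at $s_j$ and do not appear later in pass $j$. For $j=B$, these form $D_B$. For $j<B$, let $D_j$ consist of those among them that fall in the last $h$ positions of pass $j+1$. This set is $\F_{\tau_j}$-measurable, since $\F_0$ contains the seed of the ordering rule.

The learner does not see the order of pass $j+1$ in advance. So for $j<B$, the size $|D_j|$ is hypergeometric with mean $h^2/K\ge\delta^2K/4$. Such a variable $Y$ satisfies the Chernoff bound $\PP(Y<\E Y/2)\le e^{-\E Y/8}$, by the comparison with sampling with replacement in \cite{Hoe63}. Thus all $|D_j|$ are at least $\delta^2K/8$, except with probability $Be^{-\delta^2K/32}\le1/2$. This is a $(B,\delta^2K/2)$-blocking schedule. Since $1-\alpha_B\le1/2$, the claimed bound holds on average over the orders, and hence for some fixed choice of them. \qed

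\section{Proof of Fixed-Order Lower Bound}
\label{app:fixed}
We prove Theorem \ref{the:fixed}. Every pass has order $1,\dots,K$. The definition of $Q$ gives $(Q-1)d\le(B-1)K<Qd$, so $1\le r\le d$. For $j\in[Q]$ let $g_j=\lceil r\pi_j\rceil\in[d]$, and define
\[
s_1=K,\qquad s_{j+1}=s_j+d-(g_j-1).
\]
Then $s_Q\le K+(Q-1)d\le BK$. Since $\sum_j(g_j-1)<r$, we also have $s_{Q+1}>K+Qd-r=BK$. Put $\tau_j=\tau(s_j)$, so that $\tau_{Q+1}=T$.

Let $D_j$ consist of the arms missing at $s_j$ that occupy no position strictly between $s_j$ and $s_{j+1}$. There are at most $d-g_j$ such positions, so $|D_j|\ge g_j\ge r\pi_j$. No arm of $D_j$ can be pulled in rounds $\tau_j+1,\dots,\tau_{j+1}$, and arm $K$ first appears at $s_1$. This is a $(Q,r)$-blocking schedule, and Lemma \ref{lem:block} gives the theorem. \qed

\section{Algorithms and Proof of Upper Bound}
\label{app:ub}
We describe the algorithms without a time limit. They are cut off after $T$ pulls, which can only reduce the regret.

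\subsection{Algorithm Description}
\paragraph{Selection with two slots.}
Algorithm \ref{alg:select} keeps a champion $y$ and a price $\theta$, set slightly above the champion's empirical mean. A challenger pays $\theta$ for each pull and earns the reward. Its \emph{debt} is the total paid minus the total earned, and it is rejected when the debt reaches its credit $c$. This limits the regret relative to $\theta$.

An arm whose mean is close to $\theta$ could use many pulls and still be rejected. The occasional large credit makes such an arm likely enough to win that its pulls can be charged to the length $j$ of the reign it would end.

\begin{algorithm}[ht]
\caption{$\Select(x_1,\dots,x_k;\epsilon)$}
\label{alg:select}
\begin{algorithmic}[1]
\STATE $\theta\leftarrow0$, $j\leftarrow0$
\FOR{$i=1,\dots,k$}
\STATE $j\leftarrow j+1$, $n\leftarrow\lceil\sqrt j/\epsilon^2\rceil$
\STATE With probability $1/\sqrt j$ set $c\leftarrow2\epsilon n$; otherwise set $c\leftarrow1/\epsilon$
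\STATE Starting from zero debt, pull $x_i$ until $n$ pulls have been made or the debt is at least $c$
\IF{the debt is less than $c$}
\STATE \emph{Accept} $i$: $y\leftarrow x_i$, $\theta\leftarrow(\text{mean of these $n$ rewards})+3\epsilon$, $j\leftarrow0$
\ENDIF
\ENDFOR
\STATE Return $y$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:select}
Let $0<\epsilon\le1$, and let the arms $x_1,\dots,x_k$ be fixed before the call, with repetitions allowed. There is a universal constant $C_0$ such that:
\begin{enumerate}
\item[(i)] the expected regret of the call is at most $15k(\Delta_{x_1}/\epsilon^2+1/\epsilon)$;
\item[(ii)] the output $y$ satisfies $\E\Delta_y\le\min_i\Delta_{x_i}+C_0\epsilon$.
\end{enumerate}
\end{lemma}

\paragraph{Accuracies.}
The next lemma chooses the accuracies of successive scans so that their costs are bounded by a geometric series.

\begin{lemma}
\label{lem:grid}
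Let $\kappa>0$, let $Q\ge1$ be an integer, and suppose $\kappa^{1-\alpha_Q}T^{\alpha_Q}\le U<T$. There are $b\in[Q]$ and $1=\eta_0>\eta_1>\dots>\eta_b=U/T$ such that
\[
\sum_{p=1}^b\frac{\kappa\,\eta_{p-1}}{\eta_p^2}\le4U,\qquad\sum_{p=1}^b\frac1{\eta_p}\le\frac{2T}U .
\]
\end{lemma}

In each application the goal is regret $O(U)$. If $U\ge T$, pulling one arm forever achieves this, so we always assume $U<T$.

\paragraph{Adversarial order.}
Algorithm \ref{alg:adv} stores $M-2$ random arms permanently and calls them \emph{residents}. The other $d+2$ arms, the \emph{visitors}, share the two remaining slots. The residents are drawn online: each position of the first pass is taken with probability equal to the number of residents still needed divided by the number of positions left. In later passes, a visitor is recognized as an arm that is not a resident.

\begin{algorithm}[ht]
\caption{Multi-pass selection for adversarial order}
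\label{alg:adv}
\begin{algorithmic}[1]
\STATE $q\leftarrow(d+2)/K$, $\kappa\leftarrow(d+2)q^2$, $U\leftarrow\sqrt{KT}+\kappa^{1-\alpha_B}T^{\alpha_B}$
\STATE Take $b$ and $\eta_1,\dots,\eta_b$ from Lemma \ref{lem:grid} with $Q=B$
\STATE During pass $1$, store the arms at $M-2$ uniformly random positions as residents
\FOR{$p=1,\dots,b$}
\STATE $\epsilon_p\leftarrow\min(1,\eta_p/q)$
\STATE Read pass $p$, computing $z\leftarrow\Select(y,\text{visitors in stream order};\epsilon_p)$; omit $y$ if $p=1$
\STATE $y\leftarrow z$
\FOR{$i=0,\dots,\lceil\log_2(1/\eta_p)\rceil$}
\STATE $y\leftarrow\Select(y,z,\text{residents};2^{-i})$, keeping $z$ stored
\ENDFOR
\ENDFOR
\STATE Pull $y$ in all remaining rounds
\end{algorithmic}
\end{algorithm}

\paragraph{Fixed order.}
For a window size $m\in\{M-1,M\}$, the learner keeps the last $m$ arms it has read. Stage $1$ visits the arms of the first pass as they arrive. Each later stage visits the $m$ arms of the window, and then the next $K-m$ arms as they arrive. These occupy $K$ consecutive positions, so every stage visits every arm. Since $K+(Q(m)-1)(K-m)\le BK$, there is room for $Q(m)$ stages.

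For Theorem \ref{the:upperfixed}(a), take $m=M-1$ and use the spare slot for the champion. Apply Lemma \ref{lem:grid} with $\kappa=K$, $Q'$ stages and $U=K^{1-\alpha_{Q'}}T^{\alpha_{Q'}}$. In stage $p\in[b]$, set $y\leftarrow\Select(y,\text{arms of the stage};\eta_p)$, omitting $y$ from the input if $p=1$. Then pull $y$ in all remaining rounds.

For part (b), take $m=M$. There is no spare slot, so the learner carries a number $\phi$, initially $0$, in place of a champion. Let $\Lambda=2\ln(2T)$, and apply Lemma \ref{lem:grid} with $\kappa=K\Lambda$ and $U=\kappa^{1-\alpha_Q}T^{\alpha_Q}$. Write $\hat\mu_n$ for the mean of the first $n$ rewards of a visit. A visit in stage $p$ ends at the first $n\ge1$ for which
\[
\hat\mu_n+\sqrt{\Lambda/n}<\phi\qquad\text{or}\qquad n=n_p:=\lceil\Lambda/\eta_p^2\rceil .
\]
Its \emph{score} is $\hat\mu_n-\sqrt{\Lambda/n}$, and $\phi$ is raised to the score if that is larger. In the last stage $b$, the window is not needed once its arms have been visited. From then on the learner holds only the arriving arm and the arm with the highest score so far in this stage. After the stage, it pulls the highest-scoring arm in all remaining rounds.

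\subsection{Theoretical Analysis}

\begin{proof}[Proof of Lemma \ref{lem:select}]
Write $\mu_i$ for the mean of $x_i$. Let $j_i$ be the counter used in iteration $i$, let $N_i$ be its number of pulls, and let $\theta_i$ be the price after it, with $\theta_0=0$. Let $\G_i$ be the history through iteration $i$.

In every iteration, $n\le2\sqrt j/\epsilon^2$ and $1/\epsilon\le c\le2\epsilon n$, and the expected credit is at most $5/\epsilon$. Index $1$ is always accepted, since its debt is never positive. An accepted arm has empirical mean greater than $\theta-c/n\ge\theta-2\epsilon$. So \emph{each acceptance raises the price by more than $\epsilon$}. Also $0\le\theta_i\le4$.

\emph{Step 1: one iteration.} We show that, conditionally on $\G_{i-1}$ and for every $u>0$,
\begin{align}
(\theta_{i-1}-\mu_i)\,\E N_i&\le9/\epsilon,\label{eq:wald}\\
\E N_i&\le\epsilon^{-2}\big(9+3j_i\,\PP(i\text{ accepted})\big),\label{eq:pulls}\\
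\PP(\theta_i\le\mu_i-u\epsilon)&\le2e^{-8u},\label{eq:low}\\
\PP\big(i\text{ accepted},\ \theta_i\ge\mu_i+(u+3)\epsilon\big)&\le e^{-2u^2\sqrt{j_i}}.\label{eq:high}
\end{align}
Draw all $n$ potential rewards $Y_1,\dots,Y_n$ of the iteration in advance.

The final debt is at most $c+4$. By Wald's identity its expectation is $(\theta_{i-1}-\mu_i)\E N_i$, which gives \eqref{eq:wald}.

If $\theta_{i-1}-\mu_i\ge\epsilon$, then \eqref{eq:pulls} follows from \eqref{eq:wald}. Otherwise, rejection with credit $2\epsilon n$ requires $\max_{l\le n}\sum_{t\le l}(\mu_i-Y_t)\ge\epsilon n$. By Kolmogorov's maximal inequality, this has probability at most $1/(4\epsilon^2n)\le1/4$. So $\PP(i\text{ accepted})\ge3/(4\sqrt{j_i})$, and $N_i\le2\sqrt{j_i}/\epsilon^2\le3j_i\PP(i\text{ accepted})/\epsilon^2$. This proves \eqref{eq:pulls}.

For \eqref{eq:low}, we may assume $\theta_{i-1}\le\mu_i-u\epsilon$, since prices never fall. By Hoeffding's lemma, $\exp(8u\epsilon\cdot\text{debt})$ is then a supermartingale. By Ville's maximal inequality and $c\ge1/\epsilon$, rejection has probability at most $e^{-8u}$. Acceptance with $\theta_i\le\mu_i-u\epsilon$ requires the mean of $Y_1,\dots,Y_n$ to be at most $\mu_i-(u+3)\epsilon$. By Hoeffding's inequality this has probability at most $e^{-2(u+3)^2}\le e^{-8u}$.

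Finally, \eqref{eq:high} is Hoeffding's inequality with $n\epsilon^2\ge\sqrt{j_i}$.

\emph{Step 2: the regret.} The counters $j_i$ of the accepted indices sum to at most $k$. Summing \eqref{eq:pulls} therefore gives $\E[\sum_{i\ge2}N_i\mid\G_1]\le12k/\epsilon^2$. The first arm is pulled $\lceil\epsilon^{-2}\rceil$ times, so its empirical mean has standard deviation at most $\epsilon/2$. Hence $\E(\mu^*-\theta_1)^+\le\Delta_{x_1}+\epsilon/2$. For $i\ge2$,
\[
\Delta_{x_i}\le(\mu^*-\theta_1)^++(\theta_{i-1}-\mu_i).
\]
Multiply by $N_i$, and use \eqref{eq:wald} for the second term. We obtain
\[
\E\sum_i\Delta_{x_i}N_i\le\frac{2\Delta_{x_1}}{\epsilon^2}+\frac{12k}{\epsilon^2}\Big(\Delta_{x_1}+\frac\epsilon2\Big)+\frac{9k}\epsilon ,
\]
which implies (i).

\emph{Step 3: the output.} Let $\bar\mu=\max_i\mu_i$. Fix an integer $h\ge8$ for which
\[
I=\{i:\ h\epsilon\le\bar\mu-\mu_i<(h+1)\epsilon\}
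\]
is nonempty, and let $f=\min I$. We bound the probability that the last accepted index lies in $I$. Define
\[
E_1=\{\theta_k\le\bar\mu-h\epsilon/2\},\quad E_2=\{\theta_f\le\mu_f-h\epsilon\},\quad H_i=\{i\text{ accepted},\ \theta_i\ge\mu_i+h\epsilon/2\}.
\]
Apply \eqref{eq:low} to an index with mean $\bar\mu$ and use monotonicity of the price. This gives $\PP(E_1)\le2e^{-4h}$. Likewise $\PP(E_2)\le2e^{-8h}$. If $E_1$ fails and the last accepted index $i$ lies in $I$, then $\theta_i=\theta_k>\mu_i+h\epsilon/2$, so $H_i$ occurs. By \eqref{eq:high}, $\PP(H_f)\le e^{-2(h/2-3)^2}\le e^{3-h/2}$.

For $i\in I\setminus\{f\}$, let $\ell_i$ be the number of accepted indices strictly between $f$ and $i$. If $E_2$ fails and $i$ is accepted, then
\[
\theta_i\ge\theta_f+(\ell_i+1)\epsilon\ge\mu_f+(\ell_i+1-h)\epsilon\ge\mu_i+(\ell_i-h)\epsilon .
\]
Put $v(\ell)=\max(h/2,\ell-h)-3\ge1$. The event $E_2$ and the numbers $\ell_i,j_i$ are $\G_{i-1}$-measurable, so \eqref{eq:high} gives
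\[
\PP(H_i\setminus E_2\mid\G_{i-1})\le\exp\big(-2v(\ell_i)^2\sqrt{j_i}\big)\le\exp\big(-v(\ell_i)-\sqrt{j_i}\big).
\]
In every execution the pairs $(\ell_i,j_i)$ are distinct, because the counter increases between acceptances. Hence
\[
\sum_{i\in I\setminus\{f\}}\PP(H_i\setminus E_2)\le\sum_{\ell\ge0}e^{-v(\ell)}\sum_{j\ge1}e^{-\sqrt j}\le\Big(\frac{3h}2+3\Big)e^{3-h/2}\cdot2 .
\]
Altogether, the last accepted index lies in $I$ with probability $O(he^{-h/2})$. Therefore
\[
\E[\bar\mu-\mu_y]\le8\epsilon+\sum_{h\ge8}(h+1)\epsilon\cdot O(he^{-h/2})=O(\epsilon),
\]
which is (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grid}]
The hypothesis forces $\kappa<T$. Since $\alpha_Q\ge1/2$, we get $\gamma:=U^2/(\kappa T)\ge1$. Let $u_i=2^i(U/T)\gamma^{2^i-1}$ for $i\ge0$. Then $u_0=U/T<1$, and
\[
u_{i+1}\ge2u_i,\qquad\frac{\kappa u_{i+1}}{u_i^2}=2^{1-i}U,\qquad u_Q\ge\frac{U^{2^{Q+1}-1}}{\kappa^{2^Q-1}T^{2^Q}}\ge1 .
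\]
Let $b\in[Q]$ be the least index with $u_b\ge1$, and put $\eta_p=u_{b-p}$ for $p\in[b]$. Since $\eta_0=1\le u_b$, both bounds follow by summing geometric series.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:upper}]
Algorithm \ref{alg:adv} makes $b\le B$ passes and stores at most two arms besides the residents. Given the set of residents and the past, the input of each call to $\Select$ is determined when the call begins. So Lemma \ref{lem:select} applies conditionally to each call.

Fix $p$, and let $\Gamma$ be the smallest gap among $z$ and the residents after pass $p$. The first permutation does not depend on the learner's coins, so $x^*$ is a visitor with probability $q$. If it is a resident, then $\Gamma=0$. If it is a visitor, Lemma \ref{lem:select}(ii) bounds the conditional expectation of $\Delta_z$ by $C_0\epsilon_p$. Thus
\[
\E\Gamma\le qC_0\epsilon_p\le C_0\eta_p .
\]

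Throughout the inner loop $2^{-i}\ge\eta_p/2$. So after its $i$-th call,
\[
\E\Delta_y\le\E\Gamma+C_02^{-i}\le3C_02^{-i}.
\]
By Lemma \ref{lem:select}(i), call $i$ therefore costs $O(K2^i)$; for $i=0$ we use $\Delta_y\le1$. The whole inner loop costs $O(K/\eta_p)$, and it ends with $\E\Delta_y\le3C_0\eta_p$.

It follows that the first arm in the scan of pass $p$ has expected gap $O(\eta_{p-1})$. This holds also for $p=1$, as $\eta_0=1$. The scan has at most $d+3$ arms. If $\epsilon_p=1$, it costs $O(K)$. Otherwise it costs
\[
O\Big(\frac{(d+2)q^2\eta_{p-1}}{\eta_p^2}+\frac{(d+2)q}{\eta_p}\Big)=O\Big(\frac{\kappa\eta_{p-1}}{\eta_p^2}+\frac K{\eta_p}\Big).
\]
The final phase costs $O(T\eta_b)$. By Lemma \ref{lem:grid} and $U\ge\sqrt{KT}$, the total regret is
\begin{equation}
\label{eq:total}
O\Big(\sum_{p=1}^b\Big(\frac{\kappa\eta_{p-1}}{\eta_p^2}+\frac K{\eta_p}\Big)+T\eta_b\Big)=O\Big(U+\frac{KT}U\Big)=O(U).
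\end{equation}
Finally, $\kappa=(d+2)^3/K^2\le27d^3/K^2$, so $U=O(\sqrt{KT}+\Phi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:upperfixed}]
(a) Every stage visits $x^*$, so $\E\Delta_y\le C_0\eta_p$ after stage $p$. By Lemma \ref{lem:select}(i), stage $p$ costs $O(K\eta_{p-1}/\eta_p^2+K/\eta_p)$. Since $U\ge\sqrt{KT}$, the bound \eqref{eq:total} applies with $\kappa=K$.

(b) At most $T$ visits begin within the horizon, and each has at most $T$ pulls within it. By Hoeffding's inequality, except with probability $2T^2e^{-2\Lambda}\le1/T$, every observed $\hat\mu_n$ is within $\sqrt{\Lambda/n}$ of the true mean. The exceptional event contributes at most $1$ to the regret, and we assume that it does not occur.

Every score is then at most the mean of its arm, so $\phi\le\mu^*$. Hence the confidence test never ends a visit to $x^*$, and a completed visit to $x^*$ in stage $p$ scores at least $\mu^*-2\eta_p$. So $\phi\ge\mu^*-2\eta_{p-1}$ throughout stage $p$; for $p=1$ this holds because $\eta_0=1$.

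Suppose a visit to $x$ in stage $p$ has $N\ge2$ pulls. It did not end after $N-1$ pulls, so $\Delta_x\le2\eta_{p-1}+2\sqrt{\Lambda/(N-1)}$. Thus every visit in stage $p$ costs at most
\[
1+2\eta_{p-1}n_p+2\sqrt{\Lambda n_p}=O(\Lambda\eta_{p-1}/\eta_p^2),
\]
where we used $\eta_p\le\eta_{p-1}\le1$. Each stage has $K$ visits, so by Lemma \ref{lem:grid} all stages together cost $O(U)$. The arm chosen at the end has mean at least its score, which is at least $\mu^*-2\eta_b$. It costs at most $2T\eta_b=2U$. Since $U=O((K\log T)^{1-\alpha_Q}T^{\alpha_Q})$, the proof is complete.
\end{proof}

\end{document}
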